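# Universal Rates for Multiclass Learning from a Monotone Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the trichotomy of universal rates for multiclass classification with countably many labels (Hanneke, Moran, and Zhang, 2023), in the sharp form obtained by Pabbaraju (2026). The optimal rate is exponential, linear, or arbitrarily slow, according to whether the class has infinite Littlestone and Daniely–Shalev-Shwartz–Littlestone (DSL) trees. The absence of an infinite tree gives each sample an ordinal rank that cannot increase when examples are added. On i.i.d. data, such a rank reaches its final value exponentially fast, and both upper bounds follow from this fact. The proof needs no infinite games, pattern avoidance functions, estimated batch sizes, or majority votes, and it assumes no theorem of learning theory. The learners are deterministic and universally measurable.

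## 1. Introduction

In multiclass classification, a learner uses labeled examples to predict labels from a set $\mathcal Y$ that may be infinite. Learnability in the PAC model is governed by the DS dimension. Daniely and Shalev-Shwartz (2014) introduced this dimension and proved that it must be finite for learning to be possible. Brukhim et al. (2022) proved the converse. Pabbaraju (2026) then determined the optimal sample complexity, using a spanning lemma of Hanneke et al. (2026).

Universal learning asks how fast the error decreases when the distribution stays fixed. Bousquet et al. (2021) found that binary classes have three possible optimal rates, and Kalavasis et al. (2022) extended this to finitely many labels. Hanneke et al. (2023) treated countably many labels by introducing DSL trees. Their upper bound in the middle case was $\log^2(n)/n$. Pabbaraju (2026) improved it to $1/n$ by inserting the optimal PAC learner into their reduction from universal to uniform rates.

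That reduction is long. It associates a Gale–Stewart game with the class and obtains a measurable winning strategy. It converts the strategy into an online procedure that produces forbidden label patterns, and proves that this procedure is measurable too. The learner then estimates how much data the procedure needs and runs it on many batches. Finally, it trains a PAC learner on resampled data for each batch and takes a majority vote. The exponential rate uses a second game, with its own batching and voting. Winning strategies and aggregation also remain the basis of the recent agnostic theory (Hanneke and Moran, 2026).

**Contributions.** We replace this machinery by two short lemmas. Lemma 10 constructs a rank on samples that is monotone under inclusion and has a cube dimension built into its value. Lemma 11 shows that this rank stabilizes exponentially fast. The exponential-rate learner predicts the label that preserves the rank. The linear-rate learner makes one one-inclusion prediction among the labelings that preserve the rank. A single lemma also gives both lower bounds that come from trees.

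The rates are known, and our contribution is the proof. We use the following earlier ideas.

- For Littlestone trees, our rank is a form of the ordinal Littlestone dimension of Bousquet et al. (2021). The predictor is essentially the ordinal version of Littlestone's (1988) Standard Optimal Algorithm. Lu (2026) uses a related monotone order on finite samples to characterize prediction with finitely many mistakes.
- The counting inequality in Lemma 13 is due to Pabbaraju (2026), and its spanning step is due to Hanneke et al. (2026). We prove both in full.
- The lower bounds follow the method of a random target and Fatou's lemma (Antos and Lugosi, 1998; Bousquet et al., 2021; Hanneke et al., 2023).

To our knowledge, the monotone rank for DSL trees and the derivation of the rates from its stabilization are new.

**Outline.** Sections 1.1 and 1.2 give the model and the theorem, and Section 1.3 mentions two questions. Section 2 illustrates the rank. Section 3 splits the theorem into three parts and explains each one. Appendices A–D contain the complete proofs.

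### 1.1 The learning problem and the universal rates

Throughout, $\mathcal X$ is a Polish space, $\mathcal Y$ is countable with $|\mathcal Y|\ge2$, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is nonempty. For a distribution $P$ on $\mathcal X\times\mathcal Y$, write
$$\mathrm{er}(h)=P\{(x,y):h(x)\ne y\}.$$
We call $P$ *realizable* if $\inf_{h\in\mathcal H}\mathrm{er}(h)=0$.

A *learner* is a sequence of universally measurable maps $(\mathcal X\times\mathcal Y)^n\times\mathcal X\to\mathcal Y$. We write $\hat h_n$ for the classifier it produces from $n$ independent draws from $P$. Our lower bounds also hold for randomized learners.

**Definition 1 (Universal rate; Bousquet et al., 2021).** Let $R(n)\to0$ be a rate function.

- $\mathcal H$ is *learnable at rate $R$* if some learner satisfies $\mathbf E[\mathrm{er}(\hat h_n)]\le CR(cn)$ for every realizable $P$ and all $n$. The constants $C,c>0$ may depend on $P$.
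- $\mathcal H$ is *not learnable faster than $R$* if every learner satisfies $\mathbf E[\mathrm{er}(\hat h_n)]\ge CR(cn)$ infinitely often, for some realizable $P$ and some $C,c>0$.
- The rate $R$ is *optimal* if both statements hold.
- $\mathcal H$ is *learnable but requires arbitrarily slow rates* if some learner has $\mathbf E[\mathrm{er}(\hat h_n)]\to0$ for every realizable $P$, while the second statement holds for every $R(n)\to0$.

### 1.2 Main results

Our assumptions are those of Hanneke et al. (2023).

**Definition 2 (Nondegenerate and measurable classes).** The class $\mathcal H$ is *nondegenerate* if two of its members agree at one point and disagree at another. It is *measurable* if $\mathcal H=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $\mathsf h:\Theta\times\mathcal X\to\mathcal Y$.

**Theorem 3.** *A nondegenerate measurable class has exactly one of three properties: its optimal rate is $e^{-n}$, its optimal rate is $1/n$, or it is learnable but requires arbitrarily slow rates.*

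Trees distinguish the three cases. A *sample* is a finite sequence of examples $(x,y)$. It is *consistent* if some $h\in\mathcal H$ satisfies $h(x)=y$ on all its examples.

**Definition 4 (Pseudo-cube).** Two vectors are *$i$-neighbors* if they differ in coordinate $i$ and nowhere else. A nonempty finite set $B\subseteq\mathcal Y^d$ is a *pseudo-cube* if each of its members has an $i$-neighbor in $B$ for every $1\le i\le d$. A *$d$-cube* is a set of samples
$$Q=\{((x_1,y_1),\dots,(x_d,y_d)):y\in B\},$$
where $x\in\mathcal X^d$ is fixed and $B\subseteq\mathcal Y^d$ is a pseudo-cube.

**Definition 5 (Littlestone and DSL trees).** Let $\mathbf d=(d_1,d_2,\dots)$ be a sequence of positive integers. A *$\mathbf d$-tree* for $\mathcal H$ of depth $t\le\infty$ is a rooted tree, with its root at level 1, that has these properties:

- Each node at a level $k\le t$ carries a $d_k$-cube, whose elements label the outgoing edges bijectively. If $t$ is finite, the nodes at level $t+1$ are leaves.
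- The *sample of a node*, obtained by concatenating the edge labels from the root to that node, is always consistent.

A *DSL tree* is a $(1,2,3,\dots)$-tree. A *Littlestone tree* is a $(1,1,1,\dots)$-tree in which every cube has two elements.

By pruning, an infinite Littlestone tree exists exactly when an infinite $(1,1,1,\dots)$-tree does.

**Theorem 6.** *Let $\mathcal H$ be nondegenerate and measurable.*

1. *If $\mathcal H$ has no infinite Littlestone tree, its optimal rate is $e^{-n}$.*
2. *If $\mathcal H$ has an infinite Littlestone tree and no infinite DSL tree, its optimal rate is $1/n$.*
3. *If $\mathcal H$ has an infinite DSL tree, it is learnable but requires arbitrarily slow rates.*

This is Theorem 8 of Hanneke et al. (2023), with the stronger bound $1/n$ in place of $\log^2(n)/n$. It implies Theorem 3, because its hypotheses cover all cases and its conclusions exclude one another. We do not revisit that paper's separate results on Natarajan–Littlestone and Graph–Littlestone trees.

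### 1.3 Future directions

Our rank is informative only on consistent samples. It would be useful to find a version that tolerates noise and gives a similarly direct treatment of agnostic rates. We also use the countability of $\mathcal Y$ to select predictions measurably, so uncountable label spaces would need a further argument.

## 2. Examples

The rank $r(S)$, defined in Appendix B.1, is a pair consisting of an ordinal and a tree level. These examples illustrate it and are not used in the proofs.

**Example 1 (Thresholds on $\mathbb N$).** Let $\mathcal Y=\{0,1\}$, $\mathcal H=\{x\mapsto\mathbf 1[x\ge t]:t\in\mathbb N\}$, and $d_k=1$. A sample with no positive example has rank $(\omega+1,1)$. A consistent sample with a positive example leaves a finite number $v$ of thresholds, and has rank $(\lfloor\log_2v\rfloor+1,1)$. The optimal rate is exponential, although the Littlestone dimension is infinite.

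**Example 2 (Finite DS dimension).** Suppose $\mathcal H$ has finite DS dimension, and let $d_k=k$. A consistent sample has rank $(1,D+1)$, where $D$ is the DS dimension of the hypotheses that agree with it. Our learner therefore considers the labelings that preserve this dimension. Thresholds on $\mathbb R$ form such a class. They have an infinite Littlestone tree, so their optimal rate is $1/n$.

**Example 3 (All functions on $\mathbb N$).** For $\mathcal H=\mathcal Y^{\mathbb N}$, placing a Boolean cube on fresh points at each node gives an infinite DSL tree. The recursion that defines the rank never removes a consistent sample, and the class requires arbitrarily slow rates.

## 3. Technical Overview

In Theorems 7–9, $\mathcal H$ is nondegenerate and measurable. Together they give Theorem 6.

### 3.1 Exponential rates

**Theorem 7.** *If $\mathcal H$ has no infinite Littlestone tree, its optimal rate is $e^{-n}$.*

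Let $w_*$ be the least rank that an i.i.d. sample of any size attains with positive probability. Say that size $m$ attains it with probability $p$. By monotonicity, a longer sample almost surely has rank $w_*$ as soon as one of its blocks of length $m$ does. A sample of size $n$ thus misses $w_*$ with probability at most $e^{-p\lfloor n/m\rfloor}$.

Once the rank is $w_*$, the next example almost surely preserves it. At any point, at most one label preserves the rank, so the learner predicts that label. The blocks appear only in the analysis, and the learner needs no knowledge of $m$, $p$, or $w_*$. Appendix B gives the proof.

### 3.2 Linear rates

**Theorem 8.** *If $\mathcal H$ has an infinite Littlestone tree and no infinite DSL tree, its optimal rate is $1/n$.*

For DSL trees, the rank of a consistent sample specifies a dimension $d$ such that every $d$-cube has an element that lowers the rank. Hence the labelings that preserve the rank have DS dimension less than $d$. Since $d$ is a function of the rank, it stabilizes along with the rank and need not be estimated.

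The learner computes the rank from the first half of the data. It uses the second half for a one-inclusion prediction. Appendix C gives the proof.

### 3.3 Arbitrarily slow rates

**Theorem 9.** *If $\mathcal H$ has an infinite DSL tree, it is learnable but requires arbitrarily slow rates.*

Take a uniformly random element of a pseudo-cube and reveal all but one of its coordinates. The last coordinate is still uniform on at least two labels. Applied along a random branch, this gives both the linear lower bound and the arbitrarily slow one. Only the weights placed on the levels differ. Appendix D completes the proof.

## Appendix A. Preliminaries

### A.1 Notation

Write $\mathbb N=\{1,2,\dots\}$ and $[N]=\{1,\dots,N\}$. Samples form the Polish space $\bigsqcup_{n\ge0}(\mathcal X\times\mathcal Y)^n$. We write $ST$ for concatenation. We write $S\subseteq T$ if every example of $S$ occurs in $T$, ignoring order and multiplicity. Given $P$, let $S_n$ consist of the first $n$ terms of an i.i.d. sequence with law $P$.

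For $y\in\mathcal Y^N$, let $y_{-i}$ be $y$ with coordinate $i$ deleted. For $F\subseteq\mathcal Y^N$, let $F_{-i}=\{y_{-i}:y\in F\}$, and let $F|_I$ be the projection of $F$ to the coordinates $I\subseteq[N]$. The power set $2^{\mathcal Y^N}$ carries its compact metrizable product topology. We fix an enumeration of $\mathcal Y$ and call its first element the *default label*.

### A.2 Analytic sets

Besides Hall's marriage theorem, compactness, and elementary probability, we use three textbook facts about Polish spaces (Kechris, 1995).

**(F1)** Analytic sets include the Borel sets. They are closed under countable unions, countable intersections, Borel preimages, and projections (Section 14). They are universally measurable (Theorem 21.10).

**(F2)** Let $\prec$ be an analytic relation with no infinite descending chain. Then there is a map $\rho$ into the countable ordinals such that $u\prec v$ implies $\rho(u)<\rho(v)$ (the boundedness theorem, Theorem 31.1).

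**(F3)** Every Polish space has a Borel injection into $\mathbb R$, and hence a Borel linear order (Section 15).

Fact (F2) serves only to make the ordinals countable. It is immediate in our application when $\mathcal X$ is countable. The earlier proof relies on it as well, through Bousquet et al. (2021, Lemma B.7).

## Appendix B. Exponential Rates

We prove the two main lemmas for an arbitrary sequence $\mathbf d$, so that Appendix C can reuse them.

### B.1 A monotone rank

**Lemma 10.** *Suppose $\mathcal H$ is measurable and has no infinite $\mathbf d$-tree. Then there are a countable well-ordered set $W$, a function $d:W\to\{d_1,d_2,\dots\}$, and a universally measurable map $r$ from samples to $W$ such that:*

**(R1)** *If $S\subseteq T$, then $r(T)\le r(S)$.*

**(R2)** *If $S$ is consistent, every $d(r(S))$-cube has an element $q$ with $r(Sq)<r(S)$.*

In particular, (R1) shows that $r(S)$ depends only on the set of examples in $S$.

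**Proof.** For countable ordinals $\alpha$ and $k\in\mathbb N$, define sets of samples $A(\alpha,k)$ by recursion on $\alpha$. A sample $S$ belongs to $A(\alpha,k)$ if it is consistent and
$$\text{for every }\beta<\alpha\text{ there is a }d_k\text{-cube }Q\text{ with }Sq\in A(\beta,k+1)\text{ for all }q\in Q.\tag{1}$$
We establish three properties of these sets.

*They are hereditary.* If $S\subseteq T$ and $T\in A(\alpha,k)$, then $S\in A(\alpha,k)$. Indeed, $S$ is consistent, and by induction on $\alpha$ the cubes that witness (1) for $T$ also witness it for $S$.

*They are analytic.* The consistent samples are the projection of the Borel set $\{(\theta,S):\mathsf h(\theta,\cdot)\text{ agrees with }S\}$. Condition (1) consists of a countable intersection over $\beta$, a countable union over pseudo-cubes $B\subseteq\mathcal Y^{d_k}$, a projection along $x\in\mathcal X^{d_k}$, and a finite intersection of continuous preimages of $A(\beta,k+1)$. Now apply induction and (F1).

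*One of them is empty.* A finite tree of cubes is specified by its shape and pseudo-cubes, for which there are countably many choices, and by a finite tuple of points. Such trees therefore form a Polish space. The $\mathbf d$-trees for $\mathcal H$ form an analytic subset, since consistency is an analytic condition.

For two finite $\mathbf d$-trees, write $\tau'\prec\tau$ if deleting the last level of $\tau'$ gives $\tau$. This relation is analytic. It has no infinite descending chain, because the union of such a chain would be an infinite $\mathbf d$-tree. Let $\rho$ be given by (F2).

We claim that $\rho(\tau)\ge\alpha$ whenever $\tau$ has depth $k-1$ and the samples of all its leaves lie in $A(\alpha,k)$. We use induction on $\alpha$, for all $k$ at once. Given $\beta<\alpha$, attach to each leaf a cube supplied by (1). This gives a tree $\tau'\prec\tau$ whose leaf samples lie in $A(\beta,k+1)$. Hence $\rho(\tau)>\rho(\tau')\ge\beta$, which proves the claim.

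Let $\tau_0$ be the tree of depth zero, and put $\gamma=\rho(\tau_0)+1$. By the claim, the empty sample is not in $A(\gamma,1)$. By heredity, $A(\gamma,1)$ is empty.

Now order $W=\{(\alpha,k):\alpha\le\gamma,\ k\in\mathbb N\}$ lexicographically, comparing $\alpha$ first. Define
$$r(S)=\min\{(\alpha,k)\in W:S\notin A(\alpha,k)\},\qquad d(\alpha,k)=d_k.$$
The minimum exists because $A(\gamma,1)$ is empty. Each level set of $r$ lies in the $\sigma$-algebra generated by the analytic sets, so $r$ is universally measurable. Heredity gives (R1).

For (R2), let $S$ be consistent with $r(S)=(\alpha,k)$. Then (1) fails for some $\beta<\alpha$. So every $d_k$-cube has an element $q$ with $Sq\notin A(\beta,k+1)$, and therefore
$$r(Sq)\le(\beta,k+1)<(\alpha,k).\qquad\blacksquare$$

### B.2 The rank stabilizes exponentially fast

**Lemma 11.** *Let $r$ be as in Lemma 10 and let $P$ be realizable. There are $w_*\in W$ and $c>0$ such that, for all $0\le s\le t$, with probability at least $1-e^{1-cs}$,*
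$$S_t\text{ is consistent}\quad\text{and}\quad r(S_s)=r(S_t)=w_*.$$

**Proof.** For every $h\in\mathcal H$, the probability that $S_t$ is inconsistent is at most $t\,\mathrm{er}(h)$. By realizability, this probability is zero.

Let $w_*$ be the least $w\in W$ such that $\mathbf P(r(S_m)=w)>0$ for some $m\ge1$. Fix such an $m$ for $w_*$, and put $p=\mathbf P(r(S_m)=w_*)$. Since $W$ is countable, $r(S_t)\ge w_*$ almost surely. (For $t=0$, this follows from (R1).)

The sample $S_s$ contains $\lfloor s/m\rfloor$ independent blocks of length $m$. The probability that none has rank $w_*$ is at most $e^{-p\lfloor s/m\rfloor}\le e^{1-ps/m}$. If some block has rank $w_*$, then (R1) gives, almost surely,
$$w_*\le r(S_t)\le r(S_s)\le w_*.$$
Take $c=p/m$. $\blacksquare$

### B.3 Concluding proof

**Proof of Theorem 7.** Apply Lemma 10 with $d_k=1$ for all $k$. Given a sample $S$ and a point $x$, predict the first label $y$ such that
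$$r(S\,(x,y))=r(S).$$
If there is none, predict the default label. This rule is universally measurable, because $r$ is and because $W$ and $\mathcal Y$ are countable.

If $S$ is consistent, at most one label qualifies, since two would form a 1-cube violating (R2). On the event of Lemma 11 with $s=n$ and $t=n+1$, the true label of the test point qualifies. Hence $\mathbf E[\mathrm{er}(\hat h_n)]\le e^{1-cn}$.

The lower bound is the standard two-point argument. Choose $h_1,h_2\in\mathcal H$ that agree at $x$ and disagree at $x'$. Let $P_j$ be uniform on $(x,h_j(x))$ and $(x',h_j(x'))$. Under either distribution, with probability $2^{-n}$ the sample consists of $n$ copies of the common example. The prediction at $x'$ from this sample is wrong for at least one $j$. Thus the two expected errors sum to at least $2^{-n-1}$, and one of them is at least $2^{-n-2}$ for infinitely many $n$. $\blacksquare$

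## Appendix C. Linear Rates

### C.1 Lower bounds from a random branch

**Lemma 12.** *Suppose $\mathcal H$ has an infinite $\mathbf d$-tree. Let $(p_k)_{k\ge1}$ be a probability vector, and let $k_i,n_i\in\mathbb N$ satisfy $p_{k_i}>0$ and*
$$\frac{p_{k_i}}{d_{k_i}}+\sum_{k>k_i}p_k\le\frac1{2n_i}\qquad(i\ge1).\tag{2}$$
*Then for every learner there is a realizable distribution with $\mathbf E[\mathrm{er}(\hat h_{n_i})]\ge p_{k_i}/5$ for infinitely many $i$.*

**Proof.** Generate a branch $b=(q_1,q_2,\dots)$ by following a uniformly random outgoing edge at each node. An *address* is a random pair $(L,J)$, where $L$ has law $(p_k)$ and, given $L$, the index $J$ is uniform on $[d_L]$. For fixed $b$, let $P_b$ be the law of the $J$-th example of $q_L$. A hypothesis that agrees with $q_1\cdots q_k$ has error at most $\sum_{l>k}p_l$, so $P_b$ is realizable.

Draw $n_i$ training addresses and a test address $(L,J)$, independently of one another and of $b$. Let $E_i$ be the event that $L=k_i$, that no training address equals $(L,J)$, and that no training address has level greater than $k_i$. By (2) and a union bound, $\mathbf P(E_i)\ge p_{k_i}/2$.

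Condition on any addresses for which $E_i$ holds. Condition also on $q_1,\dots,q_{k_i-1}$ and on all labels of $q_{k_i}$ except the $J$-th. This determines the training sample and the test point. By the definition of a pseudo-cube, the test label is still uniform on at least two values. So the learner errs with conditional probability at least $1/2$.

Consequently, $f_i(b)=\mathbf P(\text{error}\mid E_i,b)\in[0,1]$ has mean at least $1/2$. By the reverse Fatou lemma, $\mathbf E[\limsup_i f_i(b)]\ge1/2$. Hence some branch $b$ has $f_i(b)\ge2/5$ for infinitely many $i$. For these $i$, the expected error under $P_b$ is at least $\mathbf P(E_i)f_i(b)\ge p_{k_i}/5$. $\blacksquare$

### C.2 One-inclusion prediction

Call $F\subseteq\mathcal Y^N$ *$d$-free* if no projection $F|_I$ with $|I|=d$ contains a pseudo-cube. Subsets of a $d$-free set are $d$-free.

**Lemma 13 (Hanneke et al., 2026; Pabbaraju, 2026).** *Every finite $d$-free set $G\subseteq\mathcal Y^N$ satisfies*
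$$\sum_{i=1}^N|G_{-i}|\ge(N-d+1)|G|.$$

**Proof.** A *monomial of degree $s$* is a function $y\mapsto\prod_{i\in I}\mathbf 1[y_i=a_i]$ with $|I|=s$.

Fix $I$ of size $d$. The monomials of degree $d-1$ in the coordinates $I$ span all real functions on $G|_I$. Otherwise, some nonzero $f:G|_I\to\mathbb R$ is orthogonal to all of them. This means that $f$ sums to zero whenever all coordinates but one are fixed. Every point in the support of $f$ then has an $i$-neighbor in the support, for every $i\in I$. So the support is a pseudo-cube, a contradiction.

Thus, on $G$, every monomial of degree $d$ is a linear combination of monomials of degree $d-1$ in the same coordinates. Applying this to $d$ factors at a time, we can lower the degree of any monomial until it is less than $d$. The monomials of degree $N$ span $\mathbb R^G$. Hence $\mathbb R^G$ has a basis of $|G|$ monomials of degree less than $d$.

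Each basis monomial omits at least $N-d+1$ coordinates. Those that omit $i$ are linearly independent functions of $y_{-i}$, so there are at most $|G_{-i}|$ of them. Summing over $i$ gives the inequality. $\blacksquare$

The next lemma gives the one-inclusion predictor (Haussler et al., 1994; Rubinstein et al., 2006). The uses of matching and compactness are standard; see Asilis et al. (2024) and Brukhim et al. (2022). We also need the predictor to depend measurably on $F$.

**Lemma 14.** *For all $N,d\ge1$ there are Borel maps $\pi_i^{N,d}:2^{\mathcal Y^N}\times\mathcal Y^{N-1}\to\mathcal Y$, $i\in[N]$, with the following property. If $F$ is $d$-free and $y\in F$, then $\pi_i^{N,d}(F,y_{-i})\ne y_i$ for at most $d-1$ indices $i$.*

**Proof.** We may assume $N\ge d$. Let $K$ be the space of maps $D$ that assign to each $y\in\mathcal Y^N$ a set $D(y)\subseteq[N]$ of size at most $d-1$. It is a countable product of finite sets, so it is compact. Call $D$ *good for $F$* if
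$$i\in D(y)\cup D(y')\quad\text{whenever }y,y'\in F\text{ are }i\text{-neighbors}.$$
A violation involves only two vectors, so the good pairs $(F,D)$ form a closed subset of $2^{\mathcal Y^N}\times K$.

*Existence.* First let $F$ be finite and $d$-free. Call the $N$ pairs $(i,y_{-i})$ the *lines through $y$*. By Lemma 13, every $G\subseteq F$ meets at least $(N-d+1)|G|$ lines. Apply Hall's theorem to $N-d+1$ copies of each vector. It assigns to each $y\in F$ that many lines through $y$, with no line assigned twice.

Let $D(y)$ consist of the other $d-1$ directions, and put $D(y)=\varnothing$ outside $F$. Two $i$-neighbors share their line in direction $i$, so $D$ is good for $F$. If $F$ is infinite and $d$-free, compactness gives a $D$ that is good for all finite subsets of $F$, and hence for $F$.

*Selection.* Enumerate $\mathcal Y^N$ and order each factor of $K$. If $F$ has a good $D$, let $D_F$ be the lexicographically least one, which exists by compactness. For any finite prefix, the set of $F$ having a good $D$ with that prefix is a projection of a compact set, so it is compact. The first $t$ entries of $D_F$ form the least such prefix among the finitely many prefixes of length $t$. Hence $F\mapsto D_F$ is a Borel map with compact domain.

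*Prediction.* By goodness, at most one $y\in F$ satisfies $y_{-i}=u$ and $i\notin D_F(y)$. Let $\pi_i^{N,d}(F,u)$ be its $i$-th coordinate. Use the default label if there is no such $y$ or if $D_F$ is undefined. These maps are Borel. For $d$-free $F$ and $y\in F$, an error at $i$ requires $i\in D_F(y)$. $\blacksquare$

### C.3 A stable rank implies a linear rate

**Theorem 15.** *Suppose $\mathcal H$ is measurable and has no infinite $\mathbf d$-tree. Then there is a learner such that, for every realizable $P$, there are $d_*\in\{d_1,d_2,\dots\}$ and $c>0$ with*
$$\mathbf E[\mathrm{er}(\hat h_n)]\le\frac{2(d_*-1)}n+e^{1-c\lfloor n/2\rfloor}\qquad(n\ge1).$$

For constant $\mathbf d$, this has the form of the fine-grained bound of Bousquet et al. (2023) for binary classes.

**Proof.** Take $r$ from Lemma 10 and a Borel linear order on $\mathcal X$ from (F3). Split the training sample as $ST$, where $S$ has length $\lfloor n/2\rfloor$. At a test point $x$, the learner proceeds as follows.

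1. If $x$ occurs in $T$, output the label of its first occurrence.
2. Otherwise, let $x_1<\dots<x_N$ list the distinct points of $T$ together with $x$, and let $x=x_i$. Let $u\in\mathcal Y^{N-1}$ list the labels of the other points at their first occurrences in $T$. Put $d=d(r(S))$ and
$$F=\{y\in\mathcal Y^N:\ r\big(S\,(x_1,y_1)\cdots(x_N,y_N)\big)=r(S)\}.$$
Output $\pi_i^{N,d}(F,u)$.

The sorted list, $i$, and $u$ are Borel functions of the input. The integer $d$ and each of the countably many indicators $\mathbf 1[y\in F]$ are universally measurable. Since the maps $\pi_i^{N,d}$ are Borel, the learner is universally measurable.

If $S$ is consistent, then $F$ is $d$-free. Indeed, suppose $F|_I$ contains a pseudo-cube, where $|I|=d$. Together with the points $(x_j)_{j\in I}$, it forms a $d$-cube. By (R2), this cube has an element $q$ with $r(Sq)<r(S)$. The labels of $q$ extend to some $y\in F$, so (R1) gives
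$$r\big(S\,(x_1,y_1)\cdots(x_N,y_N)\big)\le r(Sq)<r(S).$$
This contradicts $y\in F$.

Let $U$ be $T$ followed by the test example, so that $U$ has length $M\ge n/2$. Let $E$ be the event that $SU$ is consistent and $r(S)=r(SU)=w_*$. Lemma 11 gives $\mathbf P(E^c)\le e^{1-c\lfloor n/2\rfloor}$. The event $E$ is invariant under permutations of $U$. Put $d_*=d(w_*)$.

Fix $S$ and $U$ satisfying $E$, and let each of the $M$ entries of $U$ in turn serve as the test example. The sorted list and $F$ are the same for all these choices, and $d=d_*$. The vector $y$ of true labels belongs to $F$, because $r(SU)=r(S)$.

If the chosen point is repeated in $U$, step 1 is correct. Otherwise the prediction is $\pi_i^{N,d_*}(F,y_{-i})$, and different such entries have different indices $i$. By Lemma 14, at most $d_*-1$ of the $M$ choices cause an error.

Given $S$, the entries of $U$ are exchangeable. Hence $\mathbf P(\text{error and }E)\le(d_*-1)/M$. Adding $\mathbf P(E^c)$ gives the bound. $\blacksquare$

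### C.4 Concluding proof

**Proof of Theorem 8.** Theorem 15 with $d_k=k$ gives the upper bound.

For the lower bound, apply Lemma 12 to the infinite Littlestone tree, with $d_k=1$, $p_k=2^{-k}$, $k_i=i+2$, and $n_i=2^i$. Both sides of (2) equal $2^{-i-1}$. We obtain $\mathbf E[\mathrm{er}(\hat h_n)]\ge1/(20n)$ for infinitely many $n$. $\blacksquare$

## Appendix D. Arbitrarily Slow Rates

**Proof of Theorem 9.** Let $R(n)\to0$. Set $n_0=1$, and for $i\ge1$ choose an integer $n_i\ge2n_{i-1}$ with $R(n_i)\le1/(8n_{i-1})$. Put
$$k_i=n_i,\qquad p_{k_i}=\frac1{8n_{i-1}}.$$
These weights sum to at most $1/4$. Place the remaining mass on level 1. In a DSL tree $d_k=k$, so
$$\frac{p_{k_i}}{d_{k_i}}+\sum_{k>k_i}p_k\le\frac1{8n_i}+\frac1{4n_i}<\frac1{2n_i}.$$
By Lemma 12, for every learner there is a realizable distribution with $\mathbf E[\mathrm{er}(\hat h_{n_i})]\ge R(n_i)/5$ for infinitely many $i$.

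It remains to give a learner whose error tends to zero, for which a standard approximation argument suffices. Let $\mathcal A$ be the countable algebra generated by a countable base of $\mathcal X$. Enumerate as $g_1,g_2,\dots$ the functions $\mathcal X\to\mathcal Y$ that have finite range and all level sets in $\mathcal A$.

Under any probability measure on $\mathcal X$, every Borel set can be approximated in measure by members of $\mathcal A$. Each $h\in\mathcal H$ is Borel and takes finitely many values outside a set of arbitrarily small measure. So each $h\in\mathcal H$ can be approximated in measure by the $g_j$. It follows that $\inf_j\mathrm{er}(g_j)=0$ for every realizable $P$.

Let $\hat h_n$ be the first minimizer of the empirical error among $g_1,\dots,g_n$. This is a Borel rule. Hoeffding's inequality and a union bound give
$$\mathbf E[\mathrm{er}(\hat h_n)]\le\min_{j\le n}\mathrm{er}(g_j)+O\!\left(\sqrt{\frac{\log(2n)}n}\right)\longrightarrow0.\qquad\blacksquare$$
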